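\documentclass[a4paper,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{result}{Result}
\newcommand{\val}{\mathrm{val}}

\title{A Short Proof of PLS-Hardness for Equilibria\\ in Discrete Preference Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a discrete preference game, each agent of a social network picks a point of a finite metric space, and pays for her distance to a preferred point and to her neighbours. Lolakapuri, Bhaskar, Narayanam, Parija and Dayama (IJCAI '19) proved that finding a pure Nash equilibrium is PLS-hard on networks of constant degree, in two settings. The first has unweighted edges and any fixed weight $\alpha\in(1/2,1)$ on the preferred point. The second has weighted edges and a constant number of strategies, at distances 1 and 2. Their reductions start from local max-cut on graphs of degree five, whose hardness has a long gadget proof.

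We prove both theorems from the definition of PLS, using no other hardness result. There is one player for each gate of a circuit, together with pendant players, and the analysis comes down to two kinds of move and one inequality between bits. In the unweighted setting the degree is at most $\alpha/(1-\alpha)+18$, while games of degree at most $\alpha/(1-\alpha)$ are trivial.
\end{abstract}

\section{Introduction}

People who choose an opinion, a technology or a place to live often have a taste of their own, and also a wish to stay close to the people they know. The \emph{discrete preference games} of Chierichetti, Kleinberg and Oren~\cite{CKO} model this tension. The options form a finite metric space and the agents are the vertices of a graph. An agent pays both for leaving her favourite option and for differing from her neighbours. Selfish updates in such a game always end in a pure Nash equilibrium, and one would like to know whether an equilibrium can also be found quickly.

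Lolakapuri et al.~\cite{LBNPD} gave efficient algorithms for tree metrics and products of paths, and showed that the general problem is PLS-hard even when degrees are bounded. Ishizuka and Kamiyama~\cite{IK} found further tractable cases.

The reductions in~\cite{LBNPD} are brief, because most of the work is done by a theorem of Els\"asser and Tscheuschner~\cite{ET}: local max-cut is PLS-complete on graphs of maximum degree five. The proof of that theorem builds on constructions of Krentel~\cite{Krentel} and of Sch\"affer and Yannakakis~\cite{SY}. It uses components of fourteen types, a substitution theorem for vertices of high degree, and a circuit simulation of Monien and Tscheuschner~\cite{MT}. One could start instead from the bounded-occurrence constraint problems of Dumrauf and Monien~\cite{DM}, but this only moves the work to their refinement of Krentel's construction. In this paper we show that none of this machinery is needed.

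\subsection*{Our Contribution}

We give a self-contained proof of the two hardness theorems of~\cite{LBNPD}. Precise statements are in Section~\ref{sec:hardness}.

\begin{result}
For each fixed $\alpha\in(1/2,1)$, finding an equilibrium of an unweighted discrete preference game is PLS-hard on networks of degree at most $\alpha/(1-\alpha)+18$.
\end{result}

The degree obtained in~\cite{LBNPD} is $\lceil 5+20\alpha/(1-\alpha)\rceil$. A small change to our construction gives the second theorem.

\begin{result}
With weighted edges, finding an equilibrium is PLS-hard even if the degree and the number of strategies are bounded by constants, and all nonzero distances are 1 or 2.
\end{result}

Here our constants are larger than those of~\cite{LBNPD}, whose construction has degree 7 and 12 strategies.

The saving comes from avoiding max-cut. A vertex of a cut holds one bit and can only try to disagree with its neighbours, so anything else must be simulated by gadgets. A player can hold a whole gate, with two versions of its inputs and two control bits, and can rewrite all of these in one move. We place these players on a line, along which a boundary sweeps back and forth. Each round trip performs one step of an arbitrary local search.

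Several ingredients are borrowed. Two versions of a computation that take turns, and geometric weights that enforce correct gates, are standard in this area~\cite{Krentel,SY,ET}. Our control bits follow Dijkstra's four-state protocol for passing a token along a line~\cite{Dijkstra}. Rubinstein~\cite{Rubinstein} evaluates and erases circuits gate by gate in a PPAD reduction. Liao, Sotiraki and Zampetakis~\cite{LSZ} use computation traces and a unary progress counter to show that local search stays hard when each output bit of the successor and value circuits depends on at most four input bits. From~\cite{LBNPD} we take the use of private strategies, of pendant players to confine a player to them, and of a colouring to shrink the metric space. Our contribution is the arrangement in Section~\ref{sec:cells}, in particular the potential~\eqref{eqn:psi}, which is pairwise and of bounded degree from the start.

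\section{Preliminaries}

A discrete preference game is given by a simple undirected graph $G=(V,E)$ of players, a finite metric space $(L,d)$ of strategies, and a preferred strategy $s_i\in L$ for every player $i$. We write $N_i$ for the neighbours of $i$. In the \emph{weighted} setting, the cost of player $i$ at a profile $z\in L^V$ is
\[
c_i(z)=w_i\,d(s_i,z_i)+\sum_{j\in N_i}w_{ij}\,d(z_i,z_j)\,,
\]
with nonnegative weights $w_i$ and $w_{ij}=w_{ji}$. In the \emph{unweighted} setting, $w_i=\alpha$ and $w_{ij}=1-\alpha$ for a parameter $\alpha\in[0,1)$. There we divide all costs by $1-\alpha$, so that edges have weight 1 and preferences have weight $\lambda=\alpha/(1-\alpha)$. A profile is an \emph{equilibrium} if no player can lower her cost by changing her own strategy.

We use two consequences of the definitions. First, any symmetric assignment of distances in $[1,2]$ to the pairs of distinct points is a metric. Second, by the triangle inequality, if $w_i\ge\sum_{j\in N_i}w_{ij}$ then $s_i$ is always a best response for player $i$. If the inequality is strict then $s_i$ is her only best response, and we call her \emph{stubborn}.

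A problem in the class PLS~\cite{JPY} has solutions of polynomial length. It has polynomial-time algorithms to produce a feasible solution, to test feasibility, to compute the integer value of a solution, and to find a better neighbouring solution if there is one. The task is to find a local optimum. A reduction maps instances to instances, and local optima back to local optima, in polynomial time. With rational data, equilibrium computation is in PLS, since equilibria are the local minima of $\sum_i w_i d(s_i,z_i)+\sum_{\{i,j\}\in E}w_{ij}d(z_i,z_j)$ under deviations of one player.

We write $[P]$ for 1 if the statement $P$ holds, and for 0 otherwise.

\section{Hardness of Computing Equilibria}
\label{sec:hardness}

Two cases are easy. If $\alpha\le 1/2$, we get an equilibrium by sending isolated players to their preferred strategies and all others to one common point. If all degrees are at most $\lambda$, the profile of preferred strategies is an equilibrium. Hard unweighted instances therefore need $\alpha>1/2$ and degree more than $\lambda$.

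Fix an instance of any problem in PLS. We may assume that values are nonnegative and are to be minimised, and that solutions are strings of a common length $\ell$. The defining algorithms give circuits of polynomial size for two functions
\[
S:\{0,1\}^\ell\to\{0,1\}^\ell \qquad\text{and}\qquad \val:\{0,1\}^\ell\to\{0,\dots,2^m-1\}\,.
\]
For feasible $x$, $\val(x)$ is its value, and $S(x)$ is a better neighbour, or $x$ itself if there is none. An infeasible string gets a value above those of all feasible ones, and $S$ sends it to a feasible solution. Thus it suffices to find $x$ with $\val(S(x))\ge\val(x)$.

We first reduce this task to local search among \emph{cells}, each of which has its own constant-size set of states and interacts with a few others through arbitrary pairwise costs. We then turn the cells into players.

\subsection{A reduction to pairwise costs}
\label{sec:cells}

\paragraph{The circuit.}
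Build a circuit $C$ in two parts. On input $x$, the \emph{front} computes $y=S(x)$ at $\ell$ designated \emph{$y$-gates}. It also computes $m$ \emph{flags}, where the $k$th flag is 1 iff $\val(x)$ and $\val(y)$ differ within their $k$ leading bits. The \emph{back} computes $\val(y)$ afresh, from the $y$-gates alone. It ends in $m$ \emph{output gates}, which have no outgoing wires. The $k$th output gate receives two bits: the $k$th leading bit of $\val(y)$, and the $k$th flag.

Number all gates $1,\dots,n$ in topological order, ending with the output gates in their own order. The input gates are included, and belong to the front. Now add a \emph{feedback wire} from each $y$-gate to the corresponding input gate, which copies the bit it receives. By inserting copy gates, we may assume that each gate has at most two incoming wires and at most three wires in all, and that no two wires join the same pair of gates.

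\paragraph{The cells.}
There is a cell for each gate $i$. Its state consists of a \emph{label} $(a_i,p_i)\in\{0,1\}^2$ and, on each of two \emph{tracks} 0 and 1, one stored bit for each incoming wire. After padding with unused bits, all cells have the same set $\Sigma$ of 64 states. The \emph{result} of a cell on a track is the function of its gate, applied to the bits it stores on that track. Cell $i$ is \emph{awake} if $a_i=1$ and \emph{asleep} otherwise. It \emph{uses} the following tracks.

\begin{center}
\begin{tabular}{lcc}
\toprule
 & asleep & awake\\
\midrule
front cell & none & $p_i$\\
back cell & $p_i$ & both\\
\bottomrule
\end{tabular}
\end{center}

\noindent Cell $i$ has two kinds of rules, each involving one other cell.
\begin{itemize}
\item \emph{The label rule}, for $i>1$. Either cells $i-1$ and $i$ have the same label, or $i-1$ is awake and $i$ is asleep.
\item \emph{A wire rule} for each incoming wire, say from gate $j$. On every track $r$ that $i$ uses, the bit stored for this wire equals the result of $j$ on track $r$. For a feedback wire, it must instead equal the result of $j$ on track $1-r$.
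\end{itemize}

The label rules say that the awake cells form an initial segment with a common label, and that the sleeping cells also have a common label. As the segment grows, it evaluates $C$ on one track, while the other track still certifies the value of the current solution. As it shrinks, it releases the old track.

\paragraph{The objective.}
If $i$ is an output gate, let $b_i$ and $e_i$ be the value bit and the flag that it stores on track $p_i$. For all other cells let $b_i=e_i=0$. Put $W_i=2n\cdot2^{n-i}$ and
\begin{equation}
\Psi=\sum_{i=1}^{n}(a_i+W_ib_i)+\sum_{i=1}^{n-1}(W_ie_i-2i)\,[p_i\ne p_{i+1}]\,.
\label{eqn:psi}
\end{equation}
The terms $W_ib_i$ spell out the value in binary. The terms $a_i$ reward falling asleep, and the terms $-2i$ reward waking. The flags hold back the gain made at a leading bit, so that it can pay for later bits that rise.

Expanded, $\Psi$ is a linear combination of 0/1 quantities. Let $R$ be the sum of the absolute values of the coefficients, so that any two values of $\Psi$ differ by at most $R$. With $K=R+5$, define
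\[
F=\Psi+\sum_{i=1}^n K^{\,n+1-i}\cdot(\text{number of broken rules of cell } i)\,.
\]
All these numbers have polynomially many bits. A \emph{local minimum} is an assignment of states in which no single cell can lower $F$.

We say that a cell \emph{refreshes} when it overwrites its stored bits on the tracks it uses so that its wire rules hold.

\begin{claim}
\label{claim:refresh}
Suppose cells $1,\dots,i-1$ obey their rules. If cell $i$ takes any label allowed by its label rule and refreshes, then cells $1,\dots,i$ obey their rules.
\end{claim}

\begin{proof}
A rule of a cell $j<i$ can be affected only if $j$ is awake and has a feedback wire from $i$. Such a rule reads track $1-p_j$ of the front cell $i$. If $i$ is now asleep, it writes nothing. If it is awake, it writes only on track $p_i$, and $p_i=p_j$ by the label rules.
\end{proof}

\begin{claim}
\label{claim:rules}
In a local minimum, all rules hold.
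\end{claim}

\begin{proof}
Otherwise, let $i$ be the first cell with a broken rule. Let it copy the label of cell $i-1$ (if $i>1$) and refresh. By Claim~\ref{claim:refresh}, cells $1,\dots,i$ now obey their rules. At most four rules of later cells involve $i$. Hence $F$ changes by at most $-K^{n+1-i}+4K^{n-i}+R<0$.
\end{proof}

Given an assignment, let $q=p_n$, and let $x$ be the string of results of the $y$-gates on track $q$. This is the string our reduction returns. Write $\val(x)$ as $X_1\cdots X_n$ and $\val(S(x))$ as $Y_1\cdots Y_n$ in binary, with leading zeros. Let $D_j=[X_1\cdots X_j\ne Y_1\cdots Y_j]$, with $D_j=0$ for $j\le0$.

\begin{claim}
\label{claim:moves}
If all rules hold, then some cell $i$ can make one of the following moves without breaking any rule.
\begin{description}
\item[Sleep.] The bit $a_i$ goes from 1 to 0, and nothing else changes.
\item[Wake.] The triple $(a_i,p_i,b_i)$ goes from $(0,q,X_i)$ to $(1,1-q,Y_i)$. After the move, $p_j=1-q$ and $e_j=D_j$ for all $j\le i$, and $p_j=q$ for all $j>i$.
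\end{description}
\end{claim}

\begin{proof}
Let the awake cells be $1,\dots,h$. Suppose first that $h\ge1$ and $p_h=q$, which includes the case $h=n$. Put cell $h$ to sleep. The label rules still hold. So do the wire rules, since no stored bit changes and no track comes into use.

Otherwise $h<n$, and the awake cells, if any, have label $(1,1-q)$. Let cell $i=h+1$ take this label and refresh. By Claim~\ref{claim:refresh}, cells $1,\dots,i$ obey their rules. Track $q$ is unchanged: if $i$ is in the front it does not write there, and if $i$ is in the back its bits there were already correct. The later cells all have label $(0,q)$, so their label rules hold. Their wire rules hold too, because the front cells among them use no track, and the back cells read only track $q$.

Before the move every back cell uses track $q$, so on this track the back computes $\val(x)$. Thus $b_i=X_i$. After the move, cells $1,\dots,i$ all use track $1-q$, and the input gates among them read $x$ through the feedback wires. On this track they therefore agree with the evaluation of $C$ on $x$. Thus $b_i=Y_i$, and $e_j=D_j$ for $j\le i$. (At cells other than output gates, both sides of these equalities are zero.)
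\end{proof}

\begin{claim}
\label{claim:solution}
In a local minimum, $\val(S(x))\ge\val(x)$.
\end{claim}

\begin{proof}
Suppose that $\val(S(x))<\val(x)$. By Claim~\ref{claim:rules}, it is enough to show that both moves of Claim~\ref{claim:moves} lower $\Psi$. Sleeping lowers it by 1. Waking cell $i$ turns off term $i-1$ of the second sum in~\eqref{eqn:psi} and turns on term $i$. Hence $\Psi$ changes by
\begin{multline*}
1+W_i(Y_i-X_i)+(W_iD_i-2i)-\bigl(W_{i-1}D_{i-1}-2(i-1)\bigr)\\
=-1+W_i\,(Y_i-X_i+D_i-2D_{i-1})\,.
\end{multline*}
This is also correct for $i=1$ and $i=n$, where the missing terms vanish because $D_0=0$ and $W_nD_n=2n$. Finally,
\[
Y_i-X_i+D_i\le 2D_{i-1}\,.
\]
This is clear if $D_{i-1}=1$ or $D_i=0$. In the remaining case $i$ is the first position where the two values differ, so $X_i=1$ and $Y_i=0$.
\end{proof}

\subsection{The unweighted setting}

\begin{theorem}
\label{thm:unweighted}
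Fix $\alpha\in(1/2,1)$. Finding an equilibrium of an unweighted discrete preference game with parameter $\alpha$ is PLS-hard on graphs of maximum degree $\lfloor\alpha/(1-\alpha)\rfloor+18$.
\end{theorem}

\begin{proof}
Let $H$ be the graph that joins two cells if they are consecutive or share a wire. Its degrees are at most five. Every term of $F$ depends on one cell or on two adjacent cells. So, after adding a constant to $F$ and scaling it, we can write $F(\sigma)=\sum_{\{i,j\}\in H}f_{ij}(\sigma_i,\sigma_j)$, where each $f_{ij}$ takes values in $[0,1]$.

Let $k=\lfloor\lambda\rfloor+13$. For each cell $i$, the metric space has a \emph{home} $\{i\}\times\Sigma$ and $k$ further points, the \emph{anchors} of $i$. These anchors are at distance 1 from each point of the home. For each edge $\{i,j\}$ of $H$, set $d((i,\sigma),(j,\sigma'))=1+f_{ij}(\sigma,\sigma')$. All other pairs of distinct points are at distance 2. The graph $G$ is $H$ with $k$ pendant players attached to each cell $i$, one preferring each anchor of $i$. Player $i$ herself prefers her first anchor.

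Consider an equilibrium. Since $\lambda>1$, the pendant players are stubborn and occupy the anchors. Anywhere in her home, player $i$ pays at most $\lambda+k+10$. Any other point is at distance 2 from at least $k-1$ of her anchors, so it costs her at least $2(k-1)>\lambda+k+10$. Hence each player $i$ of $H$ is at a point $(i,\sigma_i)$ of her home. Her cost there is a constant plus $\sum_j f_{ij}(\sigma_i,\sigma_j)$, so $\sigma$ is a local minimum of $F$. By Claim~\ref{claim:solution}, it gives a local optimum of the original instance.
\end{proof}

\subsection{The weighted setting}

\begin{theorem}
\label{thm:weighted}
Finding an equilibrium of a weighted discrete preference game is PLS-hard on graphs of maximum degree 13, with the number of strategies bounded by an absolute constant, and with all distances between distinct strategies equal to 1 or 2.
\end{theorem}

\begin{proof}
An edge can now carry only one weighted 0/1 condition, so we move the terms of $F$ onto distinct pairs of cells. Repeat each bit of $\val$ three times in a row, which preserves the order of values. In the numbering of $C$, insert three front gates without wires after every gate that is not an output gate. The ends of each wire are then at least four positions apart. With $n$ the new number of gates, replace~\eqref{eqn:psi} by
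\[
\Psi=\sum_{i=1}^{n}(a_i+W_ib_i)+\sum_{i=1}^{n-3}W_ie_i\,[p_i\ne p_{i+3}]-\sum_{i=1}^{n-2}2i\,[p_i\ne p_{i+2}]\,,
\]
and define $R$, $K$ and $F$ from it as before.

Only the waking move in Claim~\ref{claim:solution} needs to be checked again. Assume $\val(S(x))<\val(x)$. The two values first differ at the start of a triple of equal bits. So $D_{n-2}=1$, and whenever $D_{i-3}=0$ and $D_i=1$ we have $X_i=1$ and $Y_i=0$. It follows that $W_i(Y_i-X_i+D_i-8D_{i-3})\le0$ for all $i$. For $i\le n-3$, this quantity is the change in the terms with weights $W$. For $i\ge n-2$, that change is smaller by a further $W_iD_i\ge2n$. The remaining terms change by at most $-1$ if $i\le n-2$, and by at most $2n-3$ otherwise. Thus waking lowers $\Psi$, and Claim~\ref{claim:solution} still holds.

The label rules, the last sum, the middle sum and the wire rules now join cells that are respectively one, two, three and at least four positions apart. Treat each term $a_i$ or $W_ib_i$ as an interaction between $i$ and a new dummy cell, whose state is irrelevant. Then, up to an additive constant,
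\[
F(\sigma)=\sum_{\{i,j\}\in H}w_{ij}P_{ij}(\sigma_i,\sigma_j)\,,
\]
where $H$ is a simple graph of degree at most 11, $w_{ij}>0$, and $P_{ij}(\sigma,\sigma')=P_{ji}(\sigma',\sigma)\in\{0,1\}$.

Colour $H$ greedily with $11^2+1$ colours so that cells within distance two have different colours. Let the \emph{type} $\tau_i$ of cell $i$ record its colour and, for each neighbour $j$, the colour of $j$ together with the table $P_{ij}$. The number of types is bounded by a constant. Adjacent cells have different types, and these two types determine $P_{ij}$. For each type $\tau$, take a home $\{\tau\}\times\Sigma$ and three anchors at distance 1 from each of its points. Set $d((\tau_i,\sigma),(\tau_j,\sigma'))=1+P_{ij}(\sigma,\sigma')$ for each edge $\{i,j\}$ of $H$, and put all other pairs of distinct points at distance 2.

Keep the weights $w_{ij}$, and let $M=1+2\sum_{\{i,j\}\in H}w_{ij}$. Player $i$ prefers the first anchor of $\tau_i$, with weight $M$. Attach two pendant players to her by edges of weight $M$. They prefer the other two anchors with weight $2M$, and so are stubborn. In an equilibrium, player $i$ pays less than $4M$ anywhere in her home, and at least $4M$ anywhere else. Hence she is at a point $(\tau_i,\sigma_i)$, where her cost is a constant plus $\sum_jw_{ij}P_{ij}(\sigma_i,\sigma_j)$. So $\sigma$ is a local minimum of $F$, and Claim~\ref{claim:solution} completes the proof.
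\end{proof}

\subsection*{Conclusion}

The hardness of discrete preference games on networks of bounded degree follows directly from the definition of PLS, once each player is allowed to hold a whole gate. We have not tried to optimise constants. In the unweighted setting, our bounds leave an additive gap of 18 between the trivial degrees and the hard ones. The construction also does not address the question of Ishizuka and Kamiyama~\cite{IK} about networks of maximum degree four.

\end{document}
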